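# A Least Squares Formulation with Learned Targets for Sparse Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA), Orthonormalized Partial Least Squares (OPLS), Linear Discriminant Analysis (LDA), and Hypergraph Spectral Learning (HSL) share one generalized eigenvalue problem, and least squares is the usual route for adding sparsity to it. With $k$ labels and $s$ relevant features, about $k+s$ samples suffice in principle. Published guarantees for efficient methods under an unknown covariance require $sk$ or $s^2$ samples. In this paper, we show that $k+s\sqrt k$ samples suffice in polynomial time, up to logarithmic factors. The method is a convex least squares formulation that learns its targets together with its weights. It competes with the best $\ell$ sparse projections, for every $\ell$, with no eigengap, no bound on the condition number, and no assumption that the true eigenvectors are sparse. The features may be Gaussian with any covariance, or belong to a larger class that includes the Gaussian mixtures of LDA. The labels may depend on them arbitrarily. The proof rests on a new isometry property for the low-rank part of a semidefinite solution. We also show that the term $k$ is necessary, and that the exponent in $\sqrt k$ is optimal under the bipartite planted clique conjecture.

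## 1. Introduction

Several supervised dimensionality reduction techniques solve a problem of the form $X\mathcal SX^Tw=\lambda XX^Tw$, where $\mathcal S$ is built from the labels. Sun et al. (2009) proved that, for linearly independent observations, this problem is equivalent to regression onto targets computed from $\mathcal S$. One of their main motivations was sparsity, since a regression problem accepts a lasso penalty.

Their equivalence concerns the unpenalized problem. It leaves open whether the eigenvalue problem inherits the statistical power of the lasso. For a single target, the lasso predicts almost as well as the best $s$-sparse predictor from about $s\log d$ samples, whether or not a sparse model is correct (Greenshtein & Ritov, 2004). An eigenvalue problem must also find the combinations of the $k$ labels that are worth predicting. Existing regression methods pay a factor $k$ for this, and existing analyses of semidefinite relaxations pay a factor $k$ or $s$.

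In this paper, we show that the price is $\sqrt k$. The root mean square correlation attained by our $\ell$ projections falls short of that of the best $\ell$ projections of sparsity $s$ by at most

$$C\log(nd)\sqrt{\frac{k+s\sqrt k}{n}}.$$

The algorithm does not need to know $s$. When $s=k$, for example, the sample size drops from $k^2$ to $k^{3/2}$, and no efficient method achieves a smaller exponent if bipartite planted clique is hard. We also prove that the lasso with fixed targets can miss every relevant feature with $sk$ samples.

**Notations:** The columns of $X\in\mathbb R^{d\times n}$ and $Y\in\mathbb R^{k\times n}$ are $n\ge2$ independent copies of a pair $(x,y)$. We write $\Sigma=\mathbb Exx^T$, $\Gamma=\mathbb Exy^T$, $\hat\Sigma=XX^T/n$, and $\hat\Gamma=XY^T/n$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|G\|_B^2=\operatorname{tr}G^TBG$. We set

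$$L=\log(nd),\qquad \tau=\frac{L^2k}{n},\qquad \rho=\frac{L^2\sqrt k}{n},\qquad \psi_B(Z)^2=\tau\langle B,Z\rangle+\rho\|Z\|_1 .$$

Constants $C$ depend only on the parameter $K$ below and may change between lines. An event holds with high probability (w.h.p.) if its failure probability can be made at most $n^{-p}$, for any fixed $p$, by enlarging the constants. Standard concentration and comparison inequalities are used as stated in Vershynin (2018).

**Organization:** Section 2 describes the problem and earlier work. Section 3 gives the formulation and the main theorem. Section 4 treats eigenvector estimation, Section 5 computation, and Section 6 lower bounds. Section 7 concludes.

## 2. Background and Related Work

### 2.1. A Class of Sparse Generalized Eigenvalue Problems

With $\mathcal S=Y^TY/n$, the problem above is the sample version of

$$\Gamma\Gamma^Tw=\lambda\Sigma w. \tag{1}$$

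Denote the eigenvalues of Eq. (1) by $\lambda_1\ge\lambda_2\ge\cdots$, and fix $\ell\le\min(d,k)$. A *configuration* $\mathcal P$ is a list of pairs $(w_i,a_i)$, $i\le\ell$, where $w_i\in\mathbb R^d$ and the $a_i\in\mathbb R^k$ are orthonormal. Its value is

$$V(\mathcal P)=\Big(\frac1\ell\sum_{i=1}^\ell\operatorname{cor}(w_i,a_i)^2\Big)^{1/2},\qquad \operatorname{cor}(w,a)=\frac{w^T\Gamma a}{\|w\|_\Sigma},$$

with $\operatorname{cor}(0,a)=0$. The quantity $\operatorname{cor}(w,a)^2$ is the decrease in mean squared error from regressing $a^Ty$ on $w^Tx$. By Ky Fan's principle, the maximum of $V(\mathcal P)^2$ is $\ell^{-1}\sum_{i\le\ell}\lambda_i$, and the leading eigenvectors attain it.

For $s\ge1$, our benchmark is

$$V_s=\max\{V(\mathcal P):\ \|w_i\|_1^2\le s\|w_i\|_\Sigma^2\text{ for all }i\}.$$

This is the usual 1-norm measure of sparsity. If $\Sigma\succeq I/M$, a vector with $s_0$ nonzero entries is admissible for $s=Ms_0$.

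### 2.2. Examples and Assumptions

The techniques differ in how the labels are coded into $y$. The code is the whitened label vector in CCA and LDA, a multiple of the label vector in OPLS, and a reweighted label vector in HSL. We regard the coding as fixed in advance.

**Assumption 1.** For some $K\ge1$:

(a) $\mathbb Eyy^T\preceq I$, and $\|y\|$ has sub-Gaussian norm at most $K\sqrt k$.

(b) $\Sigma_{jj}\le1$ for all $j$, and $x=Fu+z$ with $F\in\mathbb R^{d\times k}$ and $\mathbb Ezu^T=0$. Here $\mathbb Euu^T=I$, and $\|u\|$ has sub-Gaussian norm at most $K\sqrt k$.

(c) $z=\Omega^{1/2}\varphi(g)$, where $\Omega\succ0$, $g$ is a standard Gaussian vector, $\varphi$ is $K$-Lipschitz, and $\varphi(g)$ has mean zero and identity covariance.

Thus $\Sigma=FF^T+\Omega$. Taking $F=0$ and $\varphi(g)=g$ gives standardized Gaussian features with any nonsingular covariance. Taking $u=y$ uniform on $\{\sqrt k\,e_1,\dots,\sqrt k\,e_k\}$ gives the LDA model with arbitrary class means. No model for $y$ given $x$ is imposed, and the algorithm does not use the decomposition of $x$.

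### 2.3. Least Squares and Semidefinite Methods

Sun et al. (2010) removed the linear independence condition for the unpenalized and 2-norm penalized problems. Group lasso formulations were analyzed by Gaynanova (2020) for LDA and by Donnat and Tuzhilina (2024) for CCA. The latter obtain squared error of order $s(k+\log d)/n$ when the whole regression matrix has $s$ nonzero rows and $\Sigma$ is well conditioned. Optimal scoring (Hastie et al., 1994) treats the targets as variables, but its sparse version (Clemmensen et al., 2011) is nonconvex.

For one sparse canonical pair, exhaustive search needs about $k+s\log d$ samples (Gao et al., 2015). With dense label directions, the efficient methods of Gao et al. (2017) and Wu et al. (2025) require about $sk\log(d+k)$. The convex initialization of Tan et al. (2018) requires about $s^2\log d$. Xu et al. (2026) improve on the product $sk$ for identity covariances and decaying coefficients. The computational lower bound of Gao et al. (2017) concerns two sparse views and does not determine the answer for dense labels.

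If $\Sigma=I$ and $\Gamma$ has only $s$ nonzero rows, the scale $s\sqrt k$ is familiar. It is where one can screen the row norms of $\hat\Gamma$, as in Johnstone and Lu (2009). For a general $\Sigma$ these norms do not identify the relevant features, and in our setting the regression matrix $\Sigma^{-1}\Gamma$ may be dense.

## 3. Sparse Eigenvalue Problem versus Least Squares Problem

For $\gamma\ge0$, consider the following problem in $W\in\mathbb R^{d\times(d+k)}$ and $\Theta\in\mathbb R^{k\times(d+k)}$:

$$\begin{aligned}\min\quad&\frac1n\|W^TX-\Theta^TY\|_F^2-\frac1n\|\Theta^TY\|_F^2+\gamma\|WW^T\|_1\\ \text{subject to}\quad&\Theta\Theta^T\preceq I,\qquad\|\Theta\|_F^2=\ell .\end{aligned}\tag{2}$$

The target matrix is $\Theta^TY$. The second term is constant when $YY^T=nI$. The formulation combines optimal scoring with the lifted penalty of d'Aspremont et al. (2004) and the Fantope constraint used by Vu et al. (2013).

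**Proposition 1.** *(i) Problem (2) is a semidefinite program in the Gram matrix of the rows of $W$ and $\Theta$. (ii) Let $\gamma=0$, and suppose that the $\ell$th eigenvalue of $\hat\Sigma^\dagger\hat\Gamma\hat\Gamma^T$ is positive and exceeds the next one. Then every optimal $W$ with columns in the range of $X$ spans the leading $\ell$-dimensional eigenspace. (iii) For $k=1$, problem (2) is the lasso with penalty $\gamma\|w\|_1^2$.*

*Proof.* The objective equals $\langle\hat\Sigma,WW^T\rangle-2\langle\hat\Gamma,W\Theta^T\rangle+\gamma\|WW^T\|_1$. Every positive semidefinite matrix of order $d+k$ is a Gram matrix of this form, which gives (i).

For (ii), minimizing over $W$ gives $W=\hat\Sigma^\dagger\hat\Gamma\Theta$ and the value $-\langle\hat\Gamma^T\hat\Sigma^\dagger\hat\Gamma,\Theta\Theta^T\rangle$. Hence $\Theta\Theta^T$ is the leading spectral projector of $\hat\Gamma^T\hat\Sigma^\dagger\hat\Gamma$. The map $\hat\Sigma^\dagger\hat\Gamma$ sends its range onto the required eigenspace.

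For (iii), put $w=W\Theta^T$ and $Z=WW^T\succeq ww^T$. Then $\|Z\|_1\ge\operatorname{sgn}(w)^TZ\operatorname{sgn}(w)\ge\|w\|_1^2$, so $Z=ww^T$ is optimal. □

### 3.1. Low-Rank Isometry Property

The usual analysis of a lifted solution $Z=WW^T$ bounds $\langle\Sigma-\hat\Sigma,Z\rangle$ by $\|\Sigma-\hat\Sigma\|_\infty\|Z\|_1$, which requires $n\gtrsim s^2$. However, $\Theta$ has rank at most $k$. After a rotation, only $k$ columns of $W$ have a nonzero target. It therefore suffices to control matrices $G$ with $k$ columns and $GG^T\preceq Z$. The difficulty is that $\|GG^T\|_1$ can be much larger than $\|Z\|_1$.

In this subsection, Assumption 1 holds and $\tau\le c_0$ for a sufficiently small constant $c_0=c_0(K)$. In particular, $k\le n$ and $L\ge1$. Let $\hat\Omega=n^{-1}\sum_iz_iz_i^T$. By Gaussian concentration, $w^Tz$ has sub-Gaussian norm at most $C\|w\|_\Omega$. A union bound and Bernstein's inequality give, w.h.p.,

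$$\max_i\|z_i\|_\infty^2\le CL,\qquad\|\hat\Omega-\Omega\|_\infty\le C\sqrt{L/n}\le k^{-1/2}. \tag{3}$$

The second bound also holds in expectation.

**Lemma 1.** *Let $v$ have dimension at most $2k$, with $\mathbb Evv^T\preceq2I$ and $\|v\|$ of sub-Gaussian norm at most $C\sqrt k$. Then $n$ independent copies satisfy, w.h.p.,*

$$\max_i\|v_i\|^2\le CkL,\qquad\Big\|\frac1n\sum_iv_iv_i^T-\mathbb Evv^T\Big\|\le C\sqrt\tau .$$

*Proof.* Replace $v$ by zero when $\|v\|^2>CkL$. W.h.p. this changes no sample, and it changes $\mathbb Evv^T$ by at most $1/n$. The truncated matrix $vv^T$ has norm and matrix variance at most $CkL$. The matrix Bernstein inequality bounds the deviation by $C(\sqrt\tau+\tau)$. □

**Lemma 2.** *Let $v$ be $u$ or $y$, and let $\Delta_v=n^{-1}\sum_iz_iv_i^T-\mathbb Ezv^T$. W.h.p., $\|Z^{1/2}\Delta_v\|_F\le C\psi_\Omega(Z)$ for all $Z\succeq0$.*

*Proof.* Define the seminorm $q(D)=\sup\{\|Z^{1/2}D\|_F:\ Z\succeq0,\ \psi_\Omega(Z)\le1\}$. For each such $Z$, the Cauchy–Schwarz inequality gives

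$$\mathbb E\|Z^{1/2}\Delta_v\|_F^2\le\frac1n\mathbb E\big[\|v\|^2z^TZz\big]\le\frac{Ck}n\langle\Omega,Z\rangle\le C.$$

Let $\Delta'$ be an independent copy of $\Delta_v$. Let $D=n^{-1}\sum_i\varepsilon_iz_iv_i^T$, where the $\varepsilon_i$ are independent random signs. Apply Markov's inequality to $\Delta'$ at the $Z$ attaining $q(\Delta_v)$, and then symmetrize. This yields

$$\mathbb P\{q(\Delta_v)>2t+C\}\le2\,\mathbb P\{q(\Delta_v-\Delta')>2t\}\le4\,\mathbb P\{q(D)>t\}.$$

It remains to show that $q(D)\le C$ w.h.p.

Condition on data satisfying Eq. (3) and Lemma 1. Write $DD^T=D_0+D_1$, where $D_0$ collects the terms with equal sample indices. Then

$$D_0=\frac1{n^2}\sum_i\|v_i\|^2z_iz_i^T\preceq\frac{CkL}n\hat\Omega .$$

By Eq. (3), $\langle\hat\Omega,Z\rangle\le\langle\Omega,Z\rangle+k^{-1/2}\|Z\|_1$. Hence $\langle D_0,Z\rangle\le C\psi_\Omega(Z)^2$.

The entries of the remainder are

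$$(D_1)_{ab}=\frac1{n^2}\sum_{i\ne j}\varepsilon_i\varepsilon_j\,z_i(a)z_j(b)\,v_i^Tv_j .$$

The coefficient matrix of this quadratic form has Frobenius norm at most $CLn^{-2}\|\sum_iv_iv_i^T\|_F\le CL\sqrt k/n$. The Hanson–Wright inequality and a union bound over $a,b$ give $\|D_1\|_\infty\le C\rho$ w.h.p. Thus $\langle D_1,Z\rangle\le C\rho\|Z\|_1$. □

The next lemma is the main step. It compares the deviation of $n$ samples on an $r$-dimensional subspace with the second moment of only $r$ Gaussian vectors. Put

$$\chi_r(Z)^2=r\langle\Omega,Z\rangle+L\sqrt r\,\|Z\|_1 .$$

**Lemma 3.** *W.h.p., for all $r\le k$, all $U\in\mathbb R^{d\times r}$ with $U^T\Omega U=I_r$, and all $Z\succeq UU^T$,*

$$r-\|U\|_{\hat\Omega}^2\le C\sqrt{r/n}\;\chi_r(Z).$$

*Proof.* Fix $r$ and $t\ge\sqrt L$. Let $\mathcal U$ be the set of such $U$ for which some $Z\succeq UU^T$ has $\chi_r(Z)\le t$, and assume that it is nonempty. Let $N\in\mathbb R^{n\times d}$ have rows $z_i^T$.

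*Truncation.* Let $\Pi$ be the Frobenius projection onto the convex set $\{E\in\mathbb R^{n\times r}:\|E\|\le2\sqrt n\}$. The function $\Phi(A)=\|A\|_F^2-\|A-\Pi(A)\|_F^2$ is continuously differentiable, with gradient $2\Pi(A)$. Set

$$f_U=\Phi(NU)\le n\|U\|_{\hat\Omega}^2 .$$

The rows of $NU$ are independent, isotropic, and sub-Gaussian. Hence $\|NU\|\le\sqrt n+C(\sqrt r+h)$ with probability at least $1-2e^{-h^2}$. Since $C\sqrt r\le\sqrt n$,

$$\mathbb Ef_U\ge nr-r\,\mathbb E(\|NU\|-2\sqrt n)_+^2\ge nr-Cr. \tag{4}$$

*Comparison.* View $f_U$ as a function of $\mathbf g=(g_1,\dots,g_n)$. It is $4K\sqrt{nr}$-Lipschitz. It is differentiable wherever $N$ is, and so almost everywhere. Let $S=\sup_{U\in\mathcal U}(\mathbb Ef_U-f_U)$. The Maurey–Pisier inequality (Pisier, 1986) states that

$$\mathbb ES\le\frac\pi2\,\mathbb E\sup_{U\in\mathcal U}\langle\nabla f_U(\mathbf g),\mathbf g'\rangle,$$

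where $\mathbf g'$ is an independent copy of $\mathbf g$.

By the chain rule, the inner product equals $2\langle\Pi(NU)U^T,N'\rangle$, where the $i$th row of $N'$ is $(\Omega^{1/2}D\varphi(g_i)g_i')^T$. Given $\mathbf g$, these rows are independent centered Gaussians with covariances at most $K^2\Omega$. The increment of this process between $U$ and $\tilde U$ therefore has standard deviation at most

$$2K\big\|\big(\Pi(NU)U^T-\Pi(N\tilde U)\tilde U^T\big)\Omega^{1/2}\big\|_F\le2K\big(\|N(U-\tilde U)\|_F+2\sqrt n\,\|U-\tilde U\|_\Omega\big).$$

Here we used that $\Pi$ is nonexpansive, $\|\Omega^{1/2}U\|=1$, and $\|\Pi(N\tilde U)\|\le2\sqrt n$. The right side is at most $K\sqrt{8n}\,\|U-\tilde U\|_B$, where $B=\hat\Omega+4\Omega$.

Given $\mathbf g$, let $H\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,B)$ columns. The Sudakov–Fernique inequality gives

$$\mathbb ES\le C\sqrt n\;\mathbb E\sup_{U\in\mathcal U}\langle H,U\rangle .$$

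*The comparison process.* Let $\xi=\|HH^T-5r\Omega\|_\infty$. For $U\in\mathcal U$ and its associated $Z$,

$$\langle H,U\rangle^2\le r\|H^TU\|_F^2\le r\langle HH^T,Z\rangle\le r\Big(5+\frac{\xi}{L\sqrt r}\Big)t^2 .$$

Moreover, $\xi\le\|HH^T-rB\|_\infty+r\|\hat\Omega-\Omega\|_\infty$. Bernstein's inequality yields

$$\mathbb E\xi\le C(\sqrt{rL}+L)\,\mathbb E\|B\|_\infty+Cr\sqrt{L/n}\le CL\sqrt r .$$

Thus $\mathbb ES\le C\sqrt{nr}\,t$. By Gaussian concentration and $t\ge\sqrt L$, also $S\le C\sqrt{nr}\,t$ w.h.p. Together with Eq. (4), this gives $r-\|U\|_{\hat\Omega}^2\le C\sqrt{r/n}\,t$ on $\mathcal U$.

*Union bound.* Take a union over $r\le k$ and $t=2^j\sqrt L\le2n$ with $j\ge0$. Every admissible $Z$ has $\chi_r(Z)^2\ge L\|Z\|_1\ge L\langle\Omega,Z\rangle\ge L$, so this covers all $Z$ with $\chi_r(Z)\le n$. For larger values the claim is trivial. □

### 3.2. The Oracle Inequality

The lemmas combine into the following uniform bounds. Their error term involves only observable quantities.

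**Theorem 1.** *Suppose that Assumption 1 holds and $\tau\le c_0$. W.h.p., for all $G\in\mathbb R^{d\times k}$ and all $Z\succeq GG^T$,*

$$\|(\hat\Gamma-\Gamma)^TG\|_F\le C\psi_{\hat\Sigma}(Z),\qquad\|G\|_\Sigma\le\|G\|_{\hat\Sigma}+C\psi_{\hat\Sigma}(Z).$$

**Algorithm 1** Least Squares with Learned Targets

> **Input:** $\ell$, a training sample $(X,Y)$, and an independent validation sample, each of size $n$.
>
> For each $\gamma=2^{-j}$ with $j=0,\dots,\lfloor\log_2n\rfloor$:
>
> 1. Solve problem (2).
> 2. Using the SVD of $\Theta$, multiply $W$ and $\Theta$ on the right by one orthogonal matrix so that $\Theta=[\sqrt{m_1}a_1,\dots,\sqrt{m_k}a_k,0]$, with $a_1,\dots,a_k$ orthonormal.
> 3. Let $w_1,\dots,w_k$ be the first $k$ columns of $W$. Keep the $\ell$ pairs $(w_i,a_i)$ with the largest $\operatorname{cor}^2$ on the validation sample.
>
> **Output:** the configuration $\hat{\mathcal P}$ with the largest validation value.

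Our main result is the following.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $\ell\le\min(d,k)$ and $s\ge1$, with probability at least $1-1/n$,*

$$V(\hat{\mathcal P})\ge V_s-C\epsilon,\qquad\text{where}\quad\epsilon=\log(nd)\sqrt{\frac{k+s\sqrt k}n}.$$

Both theorems are proved in the Appendix.

**Remark 1.** For $k=1$, the second bound in Theorem 1 is, up to logarithms, the restricted eigenvalue inequality of Raskutti et al. (2010). In sparse PCA, Amini and Wainwright (2009) showed that a semidefinite solution of rank one has optimal sample complexity. Krauthgamer et al. (2015) showed that the solution can fail to have rank one. Theorem 1 requires nothing of the rank of $Z$.

**Remark 2.** The factor $\sqrt k$ in Theorem 1 is sharp up to logarithms. Take $x\sim\mathcal N(0,I_{n+k})$, and choose $G$ with $X^TG=0$ and $G^TG=I/k$. For $Z=GG^T$ we have $\|G\|_\Sigma=1$, $\langle\hat\Sigma,Z\rangle=0$, and $\|Z\|_1\le(n+k)/\sqrt k$.

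## 4. Extensions

When the leading eigenvectors are themselves sparse, Theorem 2 estimates their span. Let $P_*$ be the orthogonal projector onto $\Sigma^{1/2}$ times that span. Define $\hat P$ in the same way from the output vectors $\hat w_i$, enlarging their span to dimension $\ell$ if necessary.

**Corollary 1.** *Suppose that the leading $\ell$ eigenvectors of Eq. (1) satisfy $\|w\|_1^2\le s\|w\|_\Sigma^2$, and that $\lambda_\ell>\lambda_{\ell+1}$. On the event of Theorem 2,*

$$\frac1\ell\|\hat P-P_*\|_F^2\le\frac{C\sqrt{\lambda_1}\,\epsilon}{\lambda_\ell-\lambda_{\ell+1}}.$$

*Proof.* Let $R=\Sigma^{-1/2}\Gamma$. Then $\|P_*R\|_F^2=\ell V_s^2$, while $\|\hat PR\|_F^2\ge\sum_i\|\hat PR\hat a_i\|^2\ge\ell V(\hat{\mathcal P})^2$. The curvature lemma of Vu et al. (2013) states that

$$\tfrac12(\lambda_\ell-\lambda_{\ell+1})\|\hat P-P_*\|_F^2\le\langle RR^T,P_*-\hat P\rangle .$$

The right side is at most $C\ell V_s\epsilon$, and $V_s\le\sqrt{\lambda_1}$. □

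The remaining eigenvectors may be dense. The vectors returned by Algorithm 1 need not be sparse either. In the standard sparse CCA model, one further lasso gives a sparse and more accurate estimate, following the refinement idea of Gao et al. (2017).

**Corollary 2.** *Let $(x,y)$ be centered and jointly Gaussian, with $\mathbb Eyy^T=I$, $\Sigma_{jj}\le1$, and $\Sigma\succeq I/M$. Let $\Gamma=\sqrt\lambda\,\Sigma w_*a_*^T$, where $\|w_*\|_\Sigma=\|a_*\|=1$ and $w_*$ has $s$ nonzero entries. Suppose that $n\lambda\ge C_ML^2(k+s\sqrt k)$. Run Algorithm 1 with $\ell=1$, and then run the lasso on $n$ fresh samples with target $\hat a^Ty$ and penalty level $C\sqrt{L/n}$. With probability $1-O(1/n)$, the squared sine of the $\Sigma$-angle between its solution and $w_*$ is at most $C_MsL/(n\lambda)$.*

*Proof.* We have $V_{Ms}=\sqrt\lambda$ and $|\operatorname{cor}(\hat w,\hat a)|\le\sqrt\lambda\,|a_*^T\hat a|$. Theorem 2 therefore gives $|a_*^T\hat a|\ge1/2$. Given $\hat a$, the new target follows a Gaussian linear model with coefficient $\sqrt\lambda(a_*^T\hat a)w_*$ and noise variance at most one. Since $n\ge C_MsL$, the lasso estimates this coefficient with squared $\Sigma$-error at most $C_MsL/n$ (Bickel et al., 2009; Raskutti et al., 2010). The coefficient has squared $\Sigma$-norm at least $\lambda/4$. □

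Up to the logarithm, this is the minimax rate. Gao et al. (2017) attain it efficiently under the condition $n\lambda\gtrsim sk\log(d+k)$.

## 5. Implementation via Semidefinite Programming

Algorithm 1 solves $O(\log n)$ semidefinite programs of order $d+k$, and so runs in polynomial time. Exact solutions are unnecessary. The proof of Theorem 2 uses only the objective value and the optimality of $W$ among its scalar multiples. An additive error $1/n$ is harmless, and the best scalar multiple has a closed form.

## 6. Lower Bounds

**Hard Instances.** We take $\ell=1$. Let $y$ be either $\mathcal N(0,I_k)$, as in CCA, or uniform on $\{\sqrt k\,e_j\}$, as in LDA. Let

$$x=(\mu\,\beta\,a^Ty+g)/\sqrt2, \tag{5}$$

where $g\sim\mathcal N(0,I_d)$ is independent of $y$, $0<\mu\le1$, $a$ is a unit vector, and $\beta$ is a unit vector with $s$ nonzero entries. Assumption 1 holds with an absolute $K$, and $V_{2s}\ge\mu/\sqrt2$.

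Say that an algorithm *succeeds at level $\mu$* if, for all $a$ and $\beta$, it finds from $n$ samples a pair with $|\operatorname{cor}|\ge\mu/2$ with probability at least $3/4$. Any algorithm that comes within $\mu/5$ of $V_{2s}$ with that probability succeeds.

We use a weak form of the bipartite planted clique conjecture (Brennan & Bresler, 2020).

**Conjecture.** *Let $d$ and $k$ be polynomially related, with $s\le d^{1/2-c}$ and $t\le k^{1/2-c}$ for a fixed $c>0$. Consider distinguishing a uniform matrix in $\{0,1\}^{d\times k}$ from one in which a random $s\times t$ submatrix is set to one. No randomized polynomial-time test has error probabilities summing to at most $1/3$ for all large $k$.*

As is customary, real arithmetic and Gaussian sampling have unit cost.

**Theorem 3.** *The following hold for both label distributions.*

*(i) If $k\ge40$ and $\mu\le\frac13\sqrt{k/n}$, no algorithm succeeds at level $\mu$.*

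*(ii) Assume the Conjecture and fix $\delta\in(0,1/2)$. Let $d,s,n$ be polynomially bounded in $k$, with $d\ge\max(k,s^{2+\delta})$ and $n\ge k\log^3k$. No polynomial-time algorithm succeeds for all large $k$ at level*

$$\mu=\min\Big\{1,\sqrt{sk^{1/2-\delta}/n}\Big\}.$$

Thus both terms in Theorem 2 are necessary, up to logarithms and a factor $k^\delta$, even in a correctly specified and well-conditioned model. The proof is in the Appendix. It follows the reduction method of Berthet and Rigollet (2013) and Ma and Wu (2015).

**Fixed Targets.** The next result shows that separate lasso regressions on fixed targets cannot attain this rate.

**Proposition 2.** *Fix an orthonormal basis $b_1,\dots,b_k$ and any positive penalty levels. Let $n\le sk$ and $d\ge s+150(sk)^3$. There is a Gaussian model with identity marginal covariances and $V_s=1/2$ in which, with probability at least $0.9$, the $k$ lasso solutions for the targets $b_j^Ty$ use only features that are independent of $y$.*

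*Proof.* Take $\Gamma=\frac12\beta a^T$, where $a=k^{-1/2}\sum_jb_j$ and $\beta$ equals $s^{-1/2}$ on a set $T$ of size $s$ and zero elsewhere. Then

$$b_j^Ty=\alpha\sum_{i\in T}x(i)+\zeta,$$

with $\alpha^2=1/(4sk)$ and $\zeta$ independent of $x$, of variance at least $3/4$.

Fix $j$ and $i\in T$. The pair $(x(i),\alpha x(i)+\zeta)$ is independent of the other features and has squared correlation $\varrho^2\le1/(3sk)$. Let $\mathbb Q$ be the law of this regression sample when the two components are made independent. Then $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=(1-\varrho^2)^{-n}\le3/2$.

The lasso solution is almost surely unique and has at most $n$ nonzero entries (Tibshirani, 2013). Under $\mathbb Q$, feature $i$ is exchangeable with the $d-s$ irrelevant features, so it is selected with probability at most $n/(d-s)$. By Cauchy–Schwarz, its selection probability under $\mathbb P$ is at most $\sqrt{1.5n/(d-s)}\le1/(10sk)$. Sum over $i$ and $j$. □

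## 7. Conclusions and Future Work

We have shown that least squares with learned targets carries the prediction guarantee of the lasso over to a class of generalized eigenvalue problems. The sample size is $k+s\sqrt k$ up to logarithms. Under the bipartite planted clique conjecture, its exponents are optimal among polynomial-time methods.

Three questions remain. Lemma 3 uses the Gaussian representation in Assumption 1(c), and we do not know whether the same rate holds for all bounded feature distributions. We also do not know whether the output can always be made as sparse as the benchmark. Finally, it would be useful to solve problem (2) at a cost comparable to a few regressions.

## Appendix

### Proof of Theorem 1

*Proof.* Work on the events of Eq. (3), Lemma 1 for $v=(u,y)$, and Lemmas 2 and 3. Note that $\psi_\Omega\le\psi_\Sigma$.

*Step 1: cross-covariance.* We have

$$\hat\Gamma-\Gamma=F\Big(\frac1n\sum_iu_iy_i^T-\mathbb Euy^T\Big)+\Delta_y .$$

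Since $FF^T\preceq\Sigma$ and $GG^T\preceq Z$, Lemmas 1 and 2 give

$$\|(\hat\Gamma-\Gamma)^TG\|_F\le C\sqrt\tau\,\|G\|_\Sigma+C\psi_\Omega(Z)\le C\psi_\Sigma(Z).$$

*Step 2: decomposition of $G$.* Write $GG^T=\sum_{r\le q}\sigma_r^2p_rp_r^T$, where $q\le k$, the $p_r$ are $\Omega$-orthonormal, and $\sigma_1\ge\dots\ge\sigma_q>\sigma_{q+1}=0$. With $U_r=[p_1,\dots,p_r]$,

$$GG^T=\sum_r(\sigma_r^2-\sigma_{r+1}^2)U_rU_r^T,\qquad U_rU_r^T\preceq Z/\sigma_r^2 .$$

Also $\chi_r(Z)\le(r/k)^{1/4}\sqrt n\,\psi_\Omega(Z)$ and $(\sigma_r^2-\sigma_{r+1}^2)/\sigma_r\le2(\sigma_r-\sigma_{r+1})$. Lemma 3, summation by parts, and Cauchy–Schwarz now give

$$\begin{aligned}\langle\Omega-\hat\Omega,GG^T\rangle&\le Ck^{-1/4}\psi_\Omega(Z)\sum_r(\sigma_r-\sigma_{r+1})r^{3/4}\\&\le Ck^{-1/4}\psi_\Omega(Z)\sum_r\sigma_rr^{-1/4}\le C\|G\|_\Omega\,\psi_\Omega(Z).\end{aligned}\tag{6}$$

The last step uses $\sum_{r\le k}r^{-1/2}\le2\sqrt k$.

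*Step 3: the factor $Fu$.* Since $\mathbb Ezu^T=0$,

$$\hat\Sigma=F\Big(\frac1n\sum_iu_iu_i^T\Big)F^T+F\Delta_u^T+\Delta_uF^T+\hat\Omega .$$

For $0\preceq Q\preceq Z$, the first term has deviation at most $C\sqrt\tau\langle\Sigma,Q\rangle$ against $Q$. Each cross term is at most $\|Q^{1/2}F\|_F\|Z^{1/2}\Delta_u\|_F$ in absolute value. Hence

$$\langle\Sigma-\hat\Sigma,Q\rangle\le C\langle\Sigma,Q\rangle^{1/2}\psi_\Sigma(Z)+\langle\Omega-\hat\Omega,Q\rangle. \tag{7}$$

Taking $Q=GG^T$ and using Eq. (6) gives $\|G\|_\Sigma^2-\|G\|_{\hat\Sigma}^2\le C\|G\|_\Sigma\psi_\Sigma(Z)$. It follows that $\|G\|_\Sigma\le\|G\|_{\hat\Sigma}+C\psi_\Sigma(Z)$.

*Step 4: replacing $\psi_\Sigma$ by $\psi_{\hat\Sigma}$.* Take $Q=Z$ in Eq. (7). By Eq. (3),

$$\langle\Sigma-\hat\Sigma,Z\rangle\le\tfrac14\langle\Sigma,Z\rangle+C\psi_\Sigma(Z)^2+k^{-1/2}\|Z\|_1 .$$

Recall that $\rho=\tau/\sqrt k$. For small $c_0$, the right side is at most $\frac12\langle\Sigma,Z\rangle+2k^{-1/2}\|Z\|_1$. Thus $\langle\Sigma,Z\rangle\le2\langle\hat\Sigma,Z\rangle+4k^{-1/2}\|Z\|_1$, and so $\psi_\Sigma(Z)^2\le5\psi_{\hat\Sigma}(Z)^2$. □

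### Proof of Theorem 2

*Proof.* Note that $\epsilon^2=\tau+\rho s$ and $V_s\le1$. We may assume that $V_s\ge C_1\epsilon$ for a large constant $C_1$, since otherwise the claim is trivial. Then $\tau\le c_0$, and Theorem 1 applies.

Put $\gamma_*=\sqrt{\rho/s}/V_s$. Since $C_1\sqrt{\rho s}\le V_s\le1$, we have $1/n\le C_1\rho\le\gamma_*\le1/C_1$. The grid therefore contains some $\gamma\in[\gamma_*,2\gamma_*]$. For this $\gamma$,

$$\gamma sV_s^2\le2\epsilon V_s,\qquad\rho/\gamma\le\epsilon V_s,\qquad\gamma\ge C_1\rho. \tag{8}$$

Let $(W,\Theta)$ be the rotated solution of problem (2), and write its objective value as $-\ell h$. Let $Z=WW^T$ and $G=[w_1,\dots,w_k]$, so that $GG^T\preceq Z$.

*Step 1: the sample value is large.* Fix a configuration $(w_i^*,a_i^*)$ attaining $V_s$, with its nonzero $w_i^*$ normalized so that $\|w_i^*\|_\Sigma=1$. Let $c_i=\operatorname{cor}(w_i^*,a_i^*)\in[-1,1]$. Lemma 1 applies to each pair $(x^Tw_i^*,y^Ta_i^*)$, because $|u^TF^Tw_i^*|\le\|u\|$.

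Use $c_iw_i^*$ and $a_i^*$ as the first $\ell$ columns of a feasible point of problem (2), with all other columns zero. W.h.p.,

$$h\ge\frac1\ell\sum_i\big(c_i^2-C\sqrt\tau\,|c_i|-\gamma sc_i^2\big)\ge V_s^2-C\epsilon V_s\ge V_s^2/2. \tag{9}$$

*Step 2: passing to the population.* Optimality of $W$ among its scalar multiples gives

$$\ell h=\langle\hat\Sigma,Z\rangle+\gamma\|Z\|_1 .$$

Also $\ell h\le n^{-1}\|\Theta^TY\|_F^2\le2\ell$, by Lemma 1. Writing $\psi=\psi_{\hat\Sigma}(Z)$, we obtain

$$\|G\|_{\hat\Sigma}^2\le\langle\hat\Sigma,Z\rangle\le2\ell,\qquad\psi^2\le\tau\ell h+\rho\|Z\|_1 .$$

Define $J=2\langle\Gamma,W\Theta^T\rangle-\|G\|_\Sigma^2$. Its sample counterpart is at least $\ell h+\gamma\|Z\|_1$, by the definition of $h$. Only the first $k$ columns of $\Theta$ are nonzero, so

$$|\langle\hat\Gamma-\Gamma,W\Theta^T\rangle|\le\sqrt\ell\,\|(\hat\Gamma-\Gamma)^TG\|_F .$$

The two bounds of Theorem 1 therefore give

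$$J\ge\ell h+\gamma\|Z\|_1-C\big(\sqrt\ell\,\psi+\psi^2\big).$$

The penalty absorbs the terms involving $\|Z\|_1$. Indeed, by the arithmetic-geometric mean inequality and Eq. (8),

$$C\sqrt{\ell\rho\|Z\|_1}\le\frac\gamma2\|Z\|_1+\frac{C^2\ell\rho}{2\gamma},\qquad C\rho\|Z\|_1\le\frac\gamma2\|Z\|_1 .$$

Since $\tau h\le1$, we conclude that

$$J/\ell\ge h-C\sqrt{\tau h}-C\rho/\gamma .$$

For large $C_1$, the function $h-C\sqrt{\tau h}$ is increasing on $h\ge V_s^2/2$. Eqs. (8) and (9) then yield $J/\ell\ge V_s^2-C\epsilon V_s$.

*Step 3: selecting $\ell$ pairs.* Maximizing over the length of each $w_i$ gives

$$J=\sum_{i=1}^k\big(2\sqrt{m_i}\,w_i^T\Gamma a_i-\|w_i\|_\Sigma^2\big)\le\sum_{i=1}^km_i\operatorname{cor}(w_i,a_i)^2 .$$

Here $0\le m_i\le1$ and $\sum_im_i=\ell$. The $\ell$ largest squared correlations therefore sum to at least $J$. These pairs form a configuration of value at least $V_s-C\epsilon$.

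There are at most $k(1+\log_2n)$ candidate pairs in all, and they are independent of the validation sample. By Lemma 1, w.h.p. each validation correlation is within $C\sqrt\tau$ of its population value. By the triangle inequality, so is the value of each configuration formed from them. Selection by validation thus loses at most $C\sqrt\tau\le C\epsilon$. A union bound over the events used completes the proof. □

### Proof of Theorem 3

*Proof.* In model (5), $\Sigma\succeq I/2$ and $\Gamma=\mu\beta a^T/\sqrt2$. Normalize the output so that $\|\hat w\|=1$. Then $|\operatorname{cor}(\hat w,\hat a)|\ge\mu/2$ implies

$$|\hat w^T\beta|\,|a^T\hat a|\ge1/2. \tag{10}$$

(i) Fix $\beta$ and draw $a$ uniformly from the sphere. The Kullback–Leibler divergence of the joint law of $a$ and the sample from its version with $\mu=0$ is $n\mu^2/2$. When $\mu=0$, the event $|a^T\hat a|\ge1/2$ has probability at most $2e^{-k/8}$. For a successful algorithm it has probability at least $3/4$ at level $\mu$. The data processing inequality gives

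$$\frac{n\mu^2}2\ge\frac34\Big(\frac k8-\log2\Big)-\log2\ge\frac k{16}.$$

This contradicts $\mu^2\le k/(9n)$.

(ii) Let $t=\lceil k^{(1-\delta)/2}\rceil$ and $\nu=2\mu\sqrt{n/(st)}\le2k^{-\delta/4}$. We use the Gaussian rejection kernel (Brennan & Bresler, 2020, Section 7.1). For $\nu\le c/\sqrt{\log(dk)}$, this is a randomized polynomial-time map that sends a fair bit to $\mathcal N(0,1)$ and the bit $1$ to $\mathcal N(\nu,1)$, each within total variation $O((dk)^{-3})$.

Apply it to every entry of a bipartite planted clique instance. Up to total variation $o(1)$, the result $B$ is a standard Gaussian matrix $\Xi$ in the null case. In the planted case it is

$$B=2\mu\sqrt n\,\beta a^T+\Xi,$$

where $\beta$ and $a$ are the normalized indicators of the planted rows and columns.

Draw $2n$ independent labels, collect them in $Y$, and put $Q=Y/(2\sqrt n)$. Since $L=O(\log k)$ and $n\ge k\log^3k$, we have $\tau\to0$. Lemma 1 gives $\|Q\|\le1$ with probability $1-o(1)$. On this event, take a fresh standard Gaussian matrix $\Xi'$ and set

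$$X=\big(BQ+\Xi'(I-Q^TQ)^{1/2}\big)/\sqrt2 .$$

Given $Y$, the matrix $\Xi Q+\Xi'(I-Q^TQ)^{1/2}$ has independent standard Gaussian entries. Up to total variation $o(1)$, we have produced $2n$ samples from model (5), with the signal absent in the null case.

Run the supposed algorithm on the first $n$ samples, and compute

$$T=\frac{\sqrt2}n\sum_{i>n}(\hat w^Tx_i)(\hat a^Ty_i).$$

Given $(\hat w,\hat a)$, the contribution of the Gaussian noise to $T$ is centered and has variance $1/n=o(\mu^2)$. In the null case there is no other contribution. In the planted case, Lemma 1 shows that the signal contributes $\mu(\hat w^T\beta)(a^T\hat a)+o(\mu)$ with probability $1-o(1)$.

By Eq. (10), the test $|T|>\mu/4$ has error probabilities summing to at most $1/4+o(1)$. This contradicts the Conjecture. □
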